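# Quota Auctions for Budget-Constrained Bidders with Complementarities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truthful Pareto-optimal auctions for a divisible good and public budgets are known for polymatroids, where bidders are substitutes. They fail to exist for a two-bidder pentagon. We study packing constraints on pairs of single-parameter bidders, under which bidders can be complements.

Suppose the graph of constrained pairs is bipartite. For any number of bidders, any convex constraints and any public budgets, we construct a truthful, individually rational, budget-feasible and weakly Pareto-optimal auction. It is fully Pareto-optimal if the seller has positive unit costs, however small. In particular, such costs remove the impossibility for the pentagon. On every non-bipartite graph the result fails for the constraints $x_i+x_j\le1$, already with one finite budget.

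Without costs, we study two teams competing for a good that teammates enjoy jointly. A fully Pareto-optimal auction exists if in each team the finite budgets are all equal or number at most two. This condition on a team is necessary if it has a sufficiently rich opponent. For the constraints $x_i+x_j\le1$ without costs, we determine the connected graphs that admit such an auction for all budgets, leaving open only the four-vertex path.

## 1 Introduction

Budgets break the VCG mechanism, since a bidder may be unable to pay for the harm she causes. The standard remedy is the clinching auction, which Goel, Mirrokni and Paes Leme [8] extended to all polymatroids. In a polymatroid, a bidder can only lose when another bids more. Many markets lack this property. Two local buyers may jointly outbid a global one, and a brand and a retailer may benefit from the same ad.

Section 5.1 of [8] suggests a different remedy: run VCG, but freeze each bid at the point where the bidder's budget runs out. With two bidders, one of them unconstrained, this works. With two budgets, each freezing point depends on the other. The authors observe that this looks like a fixed-point problem, and then show that it can have no solution. On the pentagon $\{x\ge 0: 2x_1+x_2\le6,\ x_1+2x_2\le6\}$ with unit budgets, no auction is truthful, individually rational and Pareto-optimal.

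We ask what goes wrong with this fixed point, and in which environments it can be made to work.

**Our Results and Techniques.** Throughout, each bidder has one private value per unit, budgets are public, and bidders are never paid. We cap *quantities* instead of bids. Each bidder gets a quota that depends only on the other bids, and the auction maximizes welfare subject to the quotas.

1. Suppose the constraints link pairs of bidders along a bipartite graph. Then consistent quotas exist by Tarski's theorem, for all convex constraints and all budgets (Theorem 3.4). In the resulting auction, the seller cannot gain unless a bidder loses. If the seller has positive unit costs, the auction is fully Pareto-optimal. So the only obstruction on the pentagon is leftover supply that costs nothing and that nobody can pay for.

2. Bipartiteness is necessary (Theorem 5.1). On any other graph, the constraints $x_i+x_j\le1$ and a single finite budget rule out even weak Pareto optimality, for any unit costs. The triangle shows that the one-budget theorem of [8] does not extend from two bidders to three.

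3. Without costs, which is the model of [8], the auction must never leave such supply unsold. We achieve this for two competing teams, provided each team has at most two finite budgets or only equal finite budgets (Theorem 4.1). A team that violates this condition and faces a rich opponent makes the task impossible (Theorem 5.2). Both directions rest on a reciprocity law between the payments of any two bidders.

4. Consider the constraints $x_i+x_j\le1$ without costs, on a connected graph other than the four-vertex path. A Pareto-optimal auction exists for all budgets exactly when the graph is a vertex, an edge, the three-vertex path or the four-cycle (Corollary 5.6).

We have not settled the four-vertex path. Our positive results are existence theorems, and we do not claim efficient algorithms.

**Applications to Complements.** Let each edge of a graph be a divisible good, and let each bidder need all her incident goods in equal amounts. This gives the constraints $x_i+x_j\le1$. The three-vertex path is the local-local-global market of combinatorial auction theory. A star models a joint ad competing with a single advertiser, or a public good whose cost is the value of the centre. To our knowledge, these are the first truthful Pareto-optimal auctions with budgets for divisible environments with complements.

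**Other Related Work.** Dobzinski, Lavi and Nisan [4] adapted Ausubel's clinching auction [1] to budgets. Their result was extended to matching markets [7], sponsored search [3, 6], polymatroids [8], general payment constraints [9] and two-sided markets [10]. All of these concern substitutes.

The work closest to Section 3 is by Baisa [2]. He uses a fixed point to build an efficient multi-unit auction for two bidders with one-dimensional types and wealth effects. Our construction shares that idea, and its order structure allows any number of bidders. The comparative statics are those of Topkis [15]. Le [12] treats single-minded bidders and indivisible goods by running VCG on values truncated at the budgets. Our outcomes must also withstand fractional reallocations, so that rule does not suffice here. Comparing mixed derivatives, as our reciprocity law does, is a classical tool for Groves mechanisms [11].

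**Impossibility results.** Earlier impossibilities use private budgets [4], multi-dimensional values [6, 7], or the pentagon [8]. Ours hold for single-parameter bidders with public budgets, and use only the constraints $x_i+x_j\le1$.

## 2 Auctions for Pairwise Environments

There is a set $N$ of $n$ bidders. Bidder $i$ has a private value $v_i\ge0$ per unit and a public budget $B_i\in(0,\infty]$. We write $v(S)=\sum_{i\in S}v_i$.

An *environment* is a compact, convex, downward-closed set $P\subseteq\mathbb R^N_+$. The seller has a public cost function $C$ on $P$ that is continuous, convex and nondecreasing. The model of [8] is $C=0$.

An *outcome* is a pair $(x,p)$ with $x\in P$ and $p\le B$. Bidder $i$ gets utility $v_ix_i-p_i$ and the seller gets $\sum_ip_i-C(x)$. Bidder $i$ is *exhausted* if $p_i=B_i$. We use three properties.

- *Admissibility.* The auction is truthful, individually rational, respects budgets and never pays a bidder. By Myerson [13], this means that $x_i$ is nondecreasing in $v_i$ and
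$$p_i(v)=\int_0^{v_i}\big(x_i(v)-x_i(t,v_{-i})\big)\,dt\le B_i .$$
- *Pareto optimality.* No outcome helps some party, seller included, without hurting another.
- *Weak Pareto optimality.* No outcome helps the seller without hurting a bidder. Since the seller could share her gain, this is the same as saying that no outcome strictly helps everybody.

An admissible auction is *(weakly) desirable* if its outcome is (weakly) Pareto-optimal at every $v$. The payment formula gives $0\le p_i\le v_ix_i$ and
$$p_i(v)-p_i(u,v_{-i})\ \ge\ u\,\big(x_i(v)-x_i(u,v_{-i})\big)\qquad\text{for }u\le v_i.\tag{1}$$
In particular, an exhausted bidder has a positive value, and raising her bid changes neither her allocation nor her payment.

Let $W_v(x)=v\cdot x-C(x)$. The next lemma is a variant of [8, Lemma 2.1].

**Lemma 2.1.** *Let $E$ be the set of bidders exhausted in $(x,p)$. The outcome is weakly Pareto-optimal iff $x$ maximizes $W_v$ over $\{z\in P: z_i\le x_i\ \forall i\in E\}$. If $C$ is strictly increasing in each coordinate, such an outcome is Pareto-optimal.*

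**Proof:** Suppose a point $z$ of this set is better than $x$. Put $x'=x+\theta(z-x)$ and $p_i'=p_i+v_i(x_i'-x_i)$. For small $\theta>0$ this is an outcome. The bidders are indifferent, and the seller gains $W_v(x')-W_v(x)>0$.

Conversely, let $x$ be a maximizer and suppose $(x',p')$ hurts no bidder. Put $z_i=\min\{x_i,x_i'\}$ on $E$ and $z_i=x_i'$ elsewhere. Then $p_i'-p_i\le v_i(z_i-x_i)$ for all $i$. This follows from $i$'s utility when $z_i=x'_i$, and from $p_i'\le B_i=p_i$ otherwise. So the seller gains at most
$$\big(W_v(z)-W_v(x)\big)-\big(C(x')-C(z)\big)\le0 .$$
If she does not lose, all these inequalities are tight. When $C$ is strictly increasing, this forces $z=x'$, and then no bidder gains. ∎

### 2.1 Bipartite environments

A *pairwise environment* on a graph $G$ with vertex set $N$ consists of the points of a box that satisfy $(x_i,x_j)\in P_{ij}$ for every edge $ij$. Each $P_{ij}$ is an arbitrary two-bidder environment. The basic example is
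$$P_G=\{x\in[0,1]^N:\ x_i+x_j\le1\text{ for all edges }ij\}.$$

Given a partition $N=L\cup R$, write $x\preceq x'$ if $x_i\le x_i'$ on $L$ and $x_j\ge x_j'$ on $R$. Let $\vee$ and $\wedge$ be the join and meet of this order.

**Definition 2.2.** The pair $(P,C)$ is *bipartite* if, for some partition, $P$ is closed under $\vee$ and $\wedge$, and $C(x\vee x')+C(x\wedge x')\le C(x)+C(x')$.

Every pairwise environment on a bipartite graph, with a cost of the form $\sum_iC_i(x_i)$, is bipartite. Indeed, on an edge $ij$ the point $(\max\{x_i,x_i'\},\min\{x_j,x_j'\})$ lies below $(x_i,x_j)$ or below $(x_i',x_j')$. This includes all two-bidder environments. Another example is $P=[0,1]^N$ with $R=\emptyset$ and $C$ the Lovász extension of a monotone submodular function, which models excludable public goods.

## 3 Quota Auction for Bipartite Environments

Fix a bipartite pair $(P,C)$ and let $\bar x_i=\max_{x\in P}x_i$. For a vector of caps $\kappa\in\prod_i[0,\bar x_i]$, consider maximizing $W_v$ over $\{x\in P:x\le\kappa\}$.

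**Lemma 3.1.** *This problem has a $\preceq$-greatest solution $X(v,\kappa)$, which is $\preceq$-monotone in $v$ and in $\kappa$. Moreover,*
$$X_i(v,\kappa)=\min\{\kappa_i,\ X_i(v,(\bar x_i,\kappa_{-i}))\}.\tag{2}$$

**Proof:** Let $v\preceq v'$ and $\kappa\preceq\kappa'$, and let $x,x'$ solve the two problems. Then $x\wedge x'\le\kappa$ and $x\vee x'\le\kappa'$. The inequality on $C$ gives
$$W_v(x\wedge x')+W_{v'}(x\vee x')-W_v(x)-W_{v'}(x')\ \ge\ (v'-v)\cdot(x\vee x'-x')\ \ge\ 0 .$$
So $x\wedge x'$ solves the first problem and $x\vee x'$ solves the second. When the problems coincide, this shows that the solutions form a compact lattice, which has a greatest element. In general it shows monotonicity.

For (2), consider the best welfare attainable with $x_i=h$ under the caps $\kappa_{-i}$. It is concave in $h\in[0,\bar x_i]$, so its maximizers form an interval. Imposing $h\le\kappa_i$ replaces each endpoint by its minimum with $\kappa_i$. Finally, $X_i$ is the right endpoint if $i\in L$ and the left endpoint if $i\in R$. ∎

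**Quotas.** A *quota profile* consists of functions $q_i(v_{-i})\in[0,\bar x_i]$ such that the vector $q(v)=(q_i(v_{-i}))_i$ is $\preceq$-monotone in $v$. Under the pointwise order $\preceq$, quota profiles form a complete lattice.

Given $q$, the *supply* of bidder $i$ is what she would get if her own quota were lifted:
$$y_i(v)=X_i\big(v,(\bar x_i,q_{-i}(v))\big).$$
By Lemma 3.1, the vector $y(v)$ is $\preceq$-monotone in $v$ and in $q$. In particular $y_i$ is nondecreasing in $v_i$, whichever side $i$ is on. Comparing with the allocation that gives $\bar x_i$ to $i$ and nothing to the others shows that $y_i\to\bar x_i$ as $v_i\to\infty$.

**Definition 3.2 (affordable quota).** The price of a quantity $h$ for bidder $i$, and her affordable quota, are
$$\pi_i(h)=\int_0^\infty\big(h-y_i(t,v_{-i})\big)^+dt,\qquad (Tq)_i(v_{-i})=\max\{h\in[0,\bar x_i]:\pi_i(h)\le B_i\}.$$

The function $\pi_i$ is nondecreasing and left-continuous with $\pi_i(0)=0$, so the maximum exists. It is finite and continuous on $[0,\bar x_i)$.

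A larger supply curve gives lower prices and hence a larger quota. Therefore $Tq$ is a quota profile and $T$ is order-preserving. By Tarski's theorem [14], $T$ has a fixed point $q$. The *quota auction* allocates $x(v)=X(v,q(v))$ and charges Myerson's payments.

**Lemma 3.3.** *The quota auction is admissible. If $x_i(v)=q_i(v_{-i})<\bar x_i$, then $i$ is exhausted at $v$.*

**Proof:** Fix $v_{-i}$. By (2), $x_i(t)=\min\{q_i,y_i(t)\}$. This is nondecreasing in $t$, because $q_i$ does not depend on $t$. Also $x_i(v_i)-x_i(t)\le(q_i-y_i(t))^+$, so $p_i\le\pi_i(q_i)\le B_i$.

If $x_i(v_i)=q_i$, then $y_i(t)\ge q_i$ for $t\ge v_i$, and so $p_i=\pi_i(q_i)$. If also $q_i<\bar x_i$, then the maximality of $q_i$ and the continuity of $\pi_i$ give $\pi_i(q_i)=B_i$. ∎

We can now prove the main existence result.

**Theorem 3.4.** *For every bipartite pair $(P,C)$ and all public budgets, the quota auction is weakly desirable. If $C$ is strictly increasing in each coordinate, it is desirable.*

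**Proof:** Let $x=x(v)$. Suppose that $z\in P$ has $W_v(z)>W_v(x)$ and $z_i\le x_i$ for all exhausted $i$. By Lemma 3.3, every other bidder has $x_i<q_i$ or $q_i=\bar x_i$. So for small $\theta>0$, the point $x+\theta(z-x)$ respects all quotas. It has larger welfare than $x$, which is a contradiction. Lemma 2.1 finishes the proof. ∎

**Unit costs.** Let $C(x)=r\cdot x$ with all $r_i>0$. Theorem 3.4 then gives a desirable auction for every pairwise environment on a bipartite graph, including the pentagon of [8]. A bidder with $v_i<r_i$ receives nothing, so $p_i\ge r_ix_i$ and the seller never loses money. For general $C$ the seller may run a deficit, as she may under VCG.

## 4 Teams and Joint Ads

In this section $C=0$ and $G$ is the complete bipartite graph on two nonempty *teams* $L$ and $R$. A maximal point of $P_G$ gives a share $s$ to every member of $L$ and $1-s$ to every member of $R$. Pareto optimality now requires that no bidder with a positive value is held below her team's share. At the same time, she must be able to afford that share when her teammates push it up.

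Call a team *regular* if it has at most two finite budgets, or if all its finite budgets are equal.

**Theorem 4.1.** *If both teams are regular, then $P_G$ with $C=0$ has a desirable auction.*

### 4.1 Reciprocity

A *share rule* is a $\preceq$-monotone function $s(v)\in[0,1]$. It allocates $x_i=s$ on $L$ and $x_j=1-s$ on $R$. For a function $f$ of $v$, define
$$I_if(v)=\int_0^{v_i}f(t,v_{-i})\,dt,\qquad M_if=v_if-I_if .$$
Myerson's payments are $p_i=M_ix_i$.

**Lemma 4.2 (reciprocity).** *For any share rule, $M_jp_i=M_ip_j$ if $i$ and $j$ are teammates, and $M_jp_i=-M_ip_j$ if they are opponents.*

**Proof:** The operators $M_i$ annihilate constants. Also
$$M_iM_js=v_iv_js-v_iI_js-v_jI_is+I_iI_js .$$
This is symmetric in $i$ and $j$ by Fubini's theorem, which applies because $s$ is bounded and monotone in each of the two variables. ∎

For finite $B_i$, let $\ell_i=B_i-p_i$ be the leftover budget. The lemma holds equally with $\ell$ in place of $p$. We will repeatedly use the following form of Gronwall's inequality.

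**Fact 4.3.** Let $e\ge0$ be bounded on a box with a corner at the origin. If $e\le A\sum_iI_ie$ for a constant $A>0$, then $e=0$. Indeed, the supremum $m$ of $e(v)\exp(-\lambda v(N))$ satisfies $m\le nAm/\lambda$, and we may take $\lambda>nA$.

### 4.2 Proof of Theorem 4.1

We first build a rule that wastes nothing. This step does not need regularity.

**Lemma 4.4.** *For all budgets there is an admissible share rule, symmetric in teammates with equal budgets, with the following property.*

$(*)$ *If a team has the strictly larger total value and its share is below 1, then one of its members is exhausted.*

**Proof:** First restrict the values to a cube $[0,V]^N$. Given a share rule $s$, put
$$Q_i(v_{-i})=\max\Big\{h\in[0,1]:\int_0^V\big(h-x_i(t,v_{-i})\big)^+dt\le B_i\Big\}.$$
At $h=x_i(v)$ the integral equals $p_i(v)$. So $p_i\le B_i$ iff $x_i\le Q_i$, and $x_i=Q_i<1$ implies that $i$ is exhausted.

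Let $m_L=\min_{i\in L}Q_i$ and $m_R=\min_{j\in R}Q_j$. Define
$$(Ts)(v)=\begin{cases}m_L&\text{if }v(L)\ge v(R),\\ \min\{m_L,1-m_R\}&\text{otherwise.}\end{cases}$$
Both $m_L$ and $1-m_R$ are $\preceq$-monotone in $v$ and nondecreasing in $s$. Hence $T$ is an order-preserving map on the complete lattice of share rules. Let $s$ be its greatest fixed point. It is symmetric as required, because $T$ commutes with exchanging teammates who have equal budgets.

The budgets of $L$ are respected, since $s\le m_L$. For $j\in R$ with a finite budget, let $e=(p_j-B_j)^+$ and suppose $e(v)>0$. Then $s<1-m_R$, so $s=m_L<1$ and some $i\in L$ is exhausted at $v$. Thus $v_i\ge B_i$. Since $p_i$ attains its maximum at $v$, we have $M_jp_i(v)\ge0$. Reciprocity gives $M_ip_j(v)\le0$, and hence $v_ie(v)\le I_ie(v)$. So everywhere on the cube,
$$e\le\sum_{i\in L:\,B_i<\infty}I_ie/B_i ,$$
and Fact 4.3 gives $e=0$.

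All budgets are therefore respected, which means that $1-m_R\le s\le m_L$. It follows that $s=m_L$ when $v(L)>v(R)$, and $1-s=m_R$ when $v(R)>v(L)$. This gives $(*)$ on the cube.

Finally, extend the rule for each integer $V$ to all profiles by truncating values at $V$. By Tychonoff's theorem, these rules have a cluster point in the topology of pointwise convergence. It is monotone and symmetric. For fixed $v$, the payment $p_i(v)$ is a continuous function of the share rule, since Riemann sums approximate integrals of monotone $[0,1]$-valued functions uniformly. Budget feasibility and $(*)$ at $v$ are thus closed conditions. They hold for all large $V$, and so they hold for the cluster point. ∎

Fix such a rule. Property $(*)$ produces one exhausted bidder. Pareto optimality needs enough of them, and the next lemma spreads exhaustion through a team.

**Lemma 4.5.** *Let $j,k$ be teammates with finite budgets, and let $v_j>0$. Suppose that for every $u\in(0,v_j]$, at least one of them is exhausted at $(u,v_{-j})$. Then $k$ is exhausted at $v$.*

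**Proof:** If $j$ is exhausted at $(u,v_{-j})$, then $u\ge B_j$ and $M_k\ell_j\le0$ there. Reciprocity gives $u\,\ell_k(u)\le\int_0^u\ell_k$. Otherwise $\ell_k(u)=0$. In both cases $\ell_k(u)\le B_j^{-1}\int_0^u\ell_k$, and Fact 4.3 applies. ∎

**Lemma 4.6.** *Let $L$ be regular and $s(v)<1$. Let $U$ be the set of members of $L$ who are not exhausted. Then $v(U)\le v(R)$, strictly if $U\ne L$. The same holds with the roles of the teams exchanged.*

**Proof:** If $U=L$, this is $(*)$. So let $U\ne L$, and suppose $v(U)\ge v(R)$. Let $F$ be the set of members of $L$ with finite budgets, and let $c=v(R)-v(L\setminus F)$. Then $v(U\cap F)\ge c$. Also $v(F)>c$, since exhausted bidders have positive values.

Call a profile $w$ *relevant* if it arises from $v$ by lowering values in $F$ and has $w(F)>c$. By monotonicity $s(w)<1$. So by $(*)$, some member of $F$ is exhausted at every relevant profile.

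If $c\le0$, scaling the values in $F$ by a small positive factor gives a relevant profile where all of them are below the budgets. This is impossible. So $c>0$ and $U\cap F\neq\emptyset$. In particular $|F|\ge2$.

*Two finite budgets.* Here $F=\{j,k\}$, where $j$ is exhausted, $k\in U$ and $v_k\ge c$. Every profile $(u,v_{-j})$ with $0<u\le v_j$ is relevant. By Lemma 4.5, $k$ is exhausted, a contradiction.

*Equal finite budgets.* Let $B$ be their common value. We first show that if $j\in F$ is exhausted at $w$, then so is every $i\in F$ with $w_i\ge w_j$. Write $\sigma(a,b)$ for the share when $i$ bids $a$ and $j$ bids $b$, the others being fixed. Raising the bid of $j$ to $w_i$ changes neither the share nor her payment. By symmetry and monotonicity, $\sigma(w_i,t)=\sigma(t,w_i)\ge\sigma(t,w_j)$. Therefore
$$B=\int_0^{w_i}\big(s(w)-\sigma(w_i,t)\big)dt\ \le\ \int_0^{w_i}\big(s(w)-\sigma(t,w_j)\big)dt=p_i(w).$$

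Next we prove the following claim by induction on $|F\setminus S|$. *If $w$ is relevant, $S\subseteq F$ and $w(S)\ge c$, then every highest-valued member $k$ of $S$ is exhausted at $w$.*

If $w(F\setminus S)=0$, an exhausted member of $F$ must lie in $S$, and so $k$ is exhausted by the previous paragraph. Otherwise pick $j\in F\setminus S$ with $w_j>0$. For $0<u\le w_j$, the profile $(u,w_{-j})$ is relevant, and $j$ or $k$ is a highest-valued member of $S\cup\{j\}$. By induction one of them is exhausted there. Lemma 4.5 shows that $k$ is exhausted at $w$.

Applying the claim to $w=v$ and $S=U\cap F$ contradicts the definition of $U$. ∎

**Proof of Theorem 4.1:** Suppose $(x',p')$ is a Pareto improvement at $v$. We may assume that $x'$ is maximal in $P_G$, with share $s'$. If $s'=s$, then only money moves, and no improvement is possible. By symmetry, let $\Delta=s'-s>0$.

Each $i\in U$ pays at most $v_i\Delta$ more than before, and the rest of $L$ pay no more than before. Each $j\in R$ pays at least $v_j\Delta$ less. So revenue rises by at most $\Delta\,(v(U)-v(R))$. Since revenue does not fall, Lemma 4.6 forces $U=L$ and equality in all these bounds. Then nobody gains, a contradiction. ∎

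Appendix A gives a desirable auction in closed form for two partners with equal budgets and an unconstrained rival.

## 5 Limitations of Auctions with Complements

### 5.1 Odd cycles

**Theorem 5.1.** *Let $G$ be non-bipartite, and let $C(x)=r\cdot x$ with $r\ge0$. There are budgets, only one of them finite, for which $P_G$ has no weakly desirable auction.*

**Proof:** Take a shortest odd cycle $0,1,\dots,2k$. It has no chords. Let $B_0=r_0+\frac34$ be the only finite budget. Bidders off the cycle have value $0$. Let $v_1=r_1+w$ with $0<w<\frac12$, and let $v_i=r_i+1$ for $2\le i\le2k$. Suppose a weakly desirable auction exists.

By Lemma 2.1, given $x_0=h$, the other coordinates maximize the remaining welfare. Its maximum is
$$g(h)=\begin{cases}k-(1-w)h&\text{if }h\le\frac12,\\ k-1+(1+w)(1-h)&\text{if }h\ge\frac12.\end{cases}$$
For the first line, write the welfare on the cycle as $w(x_1+\dots+x_{2k})+(1-w)(x_2+\dots+x_{2k})$, pair up consecutive vertices, and use $x_{2k}\le1-h$. The bound is attained by giving $h$ to the odd vertices and $1-h$ to the even ones.

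For the second line, use $x_1,x_{2k}\le1-h$ and pair up the vertices in between. The bound is attained by giving $1-h$ to $1$ and $2k$, and $\frac12$ to those in between. Attaining it requires $x_1=1-h$.

Let $\tau=r_0+1+w$. The efficient quantity for bidder $0$ jumps from $0$ to $\frac12$ at $v_0=r_0+1-w$, and from $\frac12$ to $1$ at $v_0=\tau$. For $v_0<\tau$, Lemma 2.1 gives $x_0\le\frac12$. So $p_0\le\tau/2<B_0$, and $x_0$ is efficient.

For $v_0>\tau$, she is exhausted or $x_0=1$. In either case higher bids change nothing, so $x_0$ is a constant $h\ge\frac12$ on $(\tau,\infty)$. Her payment there is $\tau h-w$. This exceeds $B_0$ if $h=1$. Hence she is exhausted, and $1-h=1/(4\tau)$.

At $v_0=r_0+2$, bidder $1$ therefore receives $\frac1{4(r_0+1+w)}$. This decreases strictly with her own bid, contradicting truthfulness. ∎

The proof uses the other budgets only to ensure that they are never exhausted, so they can also be large and finite.

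### 5.2 Three partners

From now on $C=0$.

**Theorem 5.2.** *The environment $P_G$ has no desirable auction in either of these cases.*

*(a) $G$ is complete bipartite, team $L$ is not regular, and some bidder in $R$ has a budget greater than four times the sum of the finite budgets in $L$.*

*(b) $G$ is the path on five vertices, with suitable finite budgets.*

We reduce both cases to three partners buying a joint good at price $1$, and then derive contradictions from reciprocity.

A desirable auction for $G$ yields one for every induced subgraph, by setting the other values to zero. Also, multiplying all values, budgets and payments by a constant preserves desirability.

In case (a), keep the rich bidder $0\in R$ and three bidders of $L$ with finite budgets and $B_1>B_2$. Rescale so that $B_1+B_2+B_3<\frac14$ and $B_0>1$. Fix $v_0=1$, and let $v_1,v_2,v_3$ range over the positive reals.

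In case (b), let the path be $1-b-2-d-3$, with
$$B_1=10^{-5},\qquad B_2=0.16,\qquad B_3=0.04,\qquad B_b=B_d=1 .$$
Fix $v_b=0.18$ and $v_d=0.82$. Let $(v_1,v_2,v_3)$ range over $(0,0.15]\times(0,0.9]\times(0,0.8]$.

Suppose a desirable auction exists. In both cases, the bidders with fixed values are never exhausted. We call them the *rivals*.

**Fact 5.3.** *Bidders $1,2,3$ receive a common share $s$. If $v_1+v_2+v_3<1$, then $s=0$. Every subset of them with total value above $1$ contains an exhausted bidder.*

**Proof:** All values are positive, so the allocation is maximal in $P_G$. In case (a) this gives $x_1=x_2=x_3=1-x_0$. In case (b) it gives $x_1=1-x_b$, $x_3=1-x_d$ and $x_2=\min\{x_1,x_3\}$. If $x_1>x_2$, moving a little from $1$ to $b$ is feasible and raises welfare, contradicting Lemma 2.1. The same applies to $3$ and $d$. So the share is common, and each rival gets $1-s$.

The rivals' values sum to $1$. If $s>0$ and $v_1+v_2+v_3<1$, moving a little to the rivals contradicts Lemma 2.1.

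By (1), lowering a value $v_i>\frac14$ to $\frac14$ reduces $s$ by at most $4B_i$. Doing so for all three bidders brings $s$ to $0$. Hence $s\le4(B_1+B_2+B_3)<1$ everywhere. An unexhausted subset with total value above $1$ could then buy from the rivals, again contradicting Lemma 2.1. ∎

The share is nondecreasing in each of the three values, so Lemma 4.2 applies to these bidders as teammates. The next two facts hold for distinct $j,k\in\{1,2,3\}$.

**Fact 5.4.** *If $j$ is exhausted at $(t,v_{-k})$ for all $t\in(0,v_k]$, then $v_j\ell_k(v)=I_j\ell_k(v)$.*

**Proof:** We have $M_k\ell_j(v)=0$, so $M_j\ell_k(v)=0$. ∎

**Fact 5.5.** *Let $0<a<v_j$. Suppose that at every profile $(t,v_{-j})$ with $a<t\le v_j$, one of $j,k$ is exhausted and $I_k\ell_j>aB_k$. Then $j$ is not exhausted at $v$.*

**Proof:** Along these profiles, reciprocity and $\ell_k\le B_k$ give
$$t\,\ell_k(t)-v_k\ell_j(t)=\int_0^t\ell_k-I_k\ell_j<\int_a^t\ell_k .$$
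One of $\ell_j(t)$ and $\ell_k(t)$ vanishes, so $\ell_k(t)\le a^{-1}\int_a^t\ell_k$. By Fact 4.3, $\ell_k=0$ on $(a,v_j]$. The strict inequality then gives $\ell_j>0$. ∎

### 5.3 Proof of Theorem 5.2

**Case (a).** Let $v_3=u<B_3$, so that bidder $3$ is not exhausted, and put $c=1-u$. Then $s=0$ when $v_1+v_2<c$, and one of $1,2$ is exhausted when $v_1+v_2>c$.

Consider $v_1,v_2<c$ with $v_1+v_2>c$. For $c-v_2<t\le v_1$, bidder $1$ pays nothing at the bid $t$ whenever bidder $2$ bids less than $c-t$. So $I_2\ell_1\ge B_1(c-t)\ge B_1(c-v_1)$ at $(t,v_2,u)$. Fact 5.5 with $a=c-v_2$ shows that
$$\ell_1>0\quad\text{if}\quad B_1(c-v_1)>B_2(c-v_2).$$
Symmetrically, $\ell_2>0$ if the reverse strict inequality holds.

Now fix $u_0=B_3/2$, $v_1=1-u_0-B_2$ and $v_2=1-u_0-B_1$. Then $v_1+v_2>1$, and
$$B_1(c-v_1)-B_2(c-v_2)=(B_1-B_2)(u_0-u).$$
So $\ell_1>0$ for $u$ slightly below $u_0$, and $\ell_2>0$ for $u$ slightly above $u_0$.

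At $v_3=2$, bidder $3$ is exhausted whatever the other two bid. Fact 5.4 gives $2\ell_i=I_3\ell_i>0$ at $(v_1,v_2,2)$ for both $i=1$ and $i=2$. Since $v_1+v_2>1$, this contradicts Fact 5.3.

**Case (b).** If $v_2+v_3\le0.99$, then $s=0$ for $v_1<0.01$. By (1), $s\le100B_1=0.001$ for every $v_1$, and hence $p_2,p_3\le0.001$ in this region. We use Fact 5.5 twice, each time for an arbitrary $v_1$.

- At $(v_1,0.9,0.8)$, take $j=2$, $k=3$ and $a=0.2$. Along the required profiles, $I_3\ell_2\ge0.09\cdot0.159>aB_3$. So bidder $2$ is not exhausted, and bidder $3$ is.
- At $(v_1,0.9,u)$ with $0.2\le u\le0.3$, take $j=3$, $k=2$ and $a=0.1$. Along the required profiles, $I_2\ell_3\ge0.69\cdot0.039>aB_2$. So bidder $3$ is not exhausted, and bidder $2$ is.

At $(0.15,0.9,0.8)$ we have $v_1+v_2>1$ and bidder $2$ is not exhausted. So $\ell_1=0$ there. Fact 5.4, with $j=3$ and $k=1$, gives
$$\int_0^{0.8}\ell_1(0.15,0.9,u)\,du=0 .$$
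For $0.2\le u\le0.3$, Fact 5.4 with $j=2$ and $k=1$ gives
$$0.9\,\ell_1(0.15,0.9,u)=\int_0^{0.9}\ell_1(0.15,t,u)\,dt\ \ge\ 0.55\,B_1,$$
because $s=0$ for $t<0.55$. Since $\ell_1\ge0$, the two displays contradict each other. ∎

Theorems 4.1 and 5.2(a) give an exact answer for a public good, that is, a star whose centre has no budget constraint. A desirable auction exists iff the leaves form a regular team. They also settle all connected graphs but one.

**Corollary 5.6.** *Let $C=0$, and let $G$ be a connected graph other than the four-vertex path. Then $P_G$ has a desirable auction for every budget vector iff $G$ is a single vertex, an edge, the three-vertex path or the four-cycle.*

**Proof:** A single bidder gets the good for free. The other three listed graphs are complete bipartite with teams of size at most two, so Theorem 4.1 applies.

If $G$ is not bipartite, use Theorem 5.1. If it is bipartite with a vertex of degree at least three, it has an induced star with three leaves, and Theorem 5.2(a) applies. Every remaining graph is a path or an even cycle on at least five vertices. It has an induced five-vertex path, and Theorem 5.2(b) applies. ∎

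## A An Explicit Auction for Two Partners

Two partners, each with budget $B$, face an unconstrained rival with value $c$. Without budgets, Clarke's pivotal mechanism [5] gives the partners everything when $v_1+v_2\ge c$. With budgets, let $s=1$ if $c=0$. For $c>0$, let $s=0$ if $v_1+v_2<c$, and otherwise let $s=\min\{1,\varphi(\min\{v_1,v_2\})\}$, where
$$\varphi(t)=\begin{cases}B/(c-t)&\text{if }t\le c/2,\\ 4B/c-B/t&\text{if }c/2\le t\le c,\\ 3B/c&\text{if }t\ge c.\end{cases}$$
This rule is nondecreasing in $v_1$ and $v_2$, and nonincreasing in $c$. Suppose $0<s<1$, and let $t$ be the lower value. For $t\le c/2$, the higher partner pays $(c-t)\varphi(t)=B$. For $c/2\le t\le c$, she pays
$$(c-t)\varphi(c-t)+\int_{c-t}^{t}u\,\varphi'(u)\,du=B .$$
For $t\ge c$, both partners pay $B$. The lower partner never pays more than she would after raising her bid to the higher one, and truncation at $1$ only lowers payments. So the rule is admissible. It satisfies the conclusion of Lemma 4.6 for both teams, and hence it is desirable.
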